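# NOISE-INDUCED FEASIBILITY IN THE TWO TIME-SCALE FEASIBLE DIRECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two time-scale feasible direction method observes its constraints with noise and uses no primal projection, barrier or safety margin. This paper asks whether its iterates are nevertheless feasible. The setting is a smooth problem with convex constraints and a bounded, strictly feasible domain, decreasing step-sizes $\alpha_n\ll\beta_n$, and locally bounded, non-degenerate martingale-difference noise. If $\beta_n^2/\alpha_n$ grows faster than $\log n$, then, almost surely on bounded paths, each strongly convex constraint eventually holds with a margin at least proportional to $\beta_n$. On bounded paths converging to a regular minimizer with positive definite constraint curvature, the step-size threshold is found with its exact constant for $\alpha_n=n^{-a}$, $a<1$. At a regular minimizer on a polytope, with sufficiently separated step-sizes, an active constraint eventually holds if its multiplier is below an explicit geometric quantity, and fails infinitely often if the multiplier is above it.

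**Keywords:** Constrained optimization, stochastic approximation, two time-scales, feasibility, law of the iterated logarithm.

## 1. INTRODUCTION

Methods for optimization under noisy constraints treat feasibility in three main ways. Primal-dual methods need only one observation per step, but their analysis bounds the size of the constraint violation without removing it (Yu *et al.*, 2017; Wei and Neely, 2018; Huang *et al.*, 2025). Conservative methods remove the violation on average, by tightening the constraints by a tuned amount (Mahdavi *et al.*, 2012; Akhtar *et al.*, 2020). Level-set, barrier and safe primal-dual methods keep a whole sequence of points feasible with high probability, using inner loops or large batches (Lin *et al.*, 2019; Usmanova *et al.*, 2022; Usmanova and Levy, 2025).

The algorithm of Tadić *et al.* (2005) is of the first kind. A Frank-Wolfe recursion with step-size $\alpha$ moves towards a target, which is updated by a noisy saddle-point recursion with step-size $\beta$. Their theorem states that it tracks the classical feasible direction method when $\alpha/\beta\to0$ and $\beta^2/\alpha\to0$. The defining property of the classical method is that its iterates are feasible. Whether the two time-scale method inherits this property does not appear to have been asked.

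It is shown here that it can, in the opposite regime $\alpha\ll\beta^2$. For decreasing step-sizes and locally bounded, non-degenerate martingale-difference noise, three results are obtained on bounded paths.

- Strongly convex constraints eventually hold strictly, for any smooth objective and any number of constraints (Theorem 1).
- At a regular limit point with positive definite constraint curvature, this effect has a sharp step-size threshold. If $\beta_n^2/\alpha_n\to0$, every active constraint is violated infinitely often (Theorem 2).
- At a regular limit point on a polytope, with sufficiently separated step-sizes, the answer depends on the size of the multipliers (Theorem 3).

The closest earlier results concern the bias that nonlinearity creates in averaged and two time-scale recursions (Dieuleveut *et al.*, 2020; Sarkar and Aggarwal, 2026). They work around a stable equilibrium and treat the bias as an error to be removed. Theorem 2 is an almost sure expansion of that type. Theorems 1 and 3 need different arguments: the first assumes no convergence of any iterate, and in the second the fast dynamics has no asymptotically stable equilibrium. They give exact feasibility of individual iterates without tightening, inner loops or batches. Unlike in safe optimization, the constraints may still be observed at infeasible points.

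## 2. OPTIMIZATION PROBLEM AND ALGORITHM

Let $f,g_1,\dots,g_q:R^p\to R$ have locally Lipschitz gradients. Put $G=[g_1\cdots g_q]^T$ and $\nabla G=[\nabla g_1\cdots\nabla g_q]$. The problem is

$$\text{Minimize } f(x)\ \text{ over }\ \mathcal X=\{x:G(x)\le0\}.\tag{1}$$

The algorithm of Tadić *et al.* (2005) is

$$X_{n+1}=X_n+\alpha_n(Y_n-X_n),\tag{2}$$
$$Y_{n+1}=Y_n-\beta_n(\nabla f(X_n)+\nabla G(Y_n)\lambda_n+\xi_n),\tag{3}$$
$$\lambda_{n+1}=(\lambda_n+\beta_n(G(Y_n)+W_n))^+,\qquad n\ge n_0.\tag{4}$$

Here $\xi_n$ collects the errors in the observed gradients, and $W_n$ is the error in the observed constraint values.

Write $Z_n=(Y_n,\lambda_n)$ and $\eta_n=(-\xi_n,W_n)$. The initial values $X_{n_0}=x_0$ and $Z_{n_0}=z_0\in R^p\times[0,\infty)^q$ are fixed. The starting index satisfies $\alpha_{n_0},\beta_{n_0}\le1/2$; increasing it makes the first steps smaller. Norms are Euclidean, $u^\pm$ are the componentwise positive and negative parts, and $\Delta u_k=u_{k+1}-u_k$. Let

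$$\varepsilon_n=\frac{\alpha_n}{\beta_n},\qquad t_n=1+\sum_{k=1}^n\alpha_k,\qquad s_n=(\alpha_n\log t_n)^{1/2}.\tag{5}$$

Finally, let $\Lambda_\rho=\{\sup_n\|X_n\|\vee\|Z_n\|\le\rho\}$ and $\Lambda=\bigcup_\rho\Lambda_\rho$.

## 3. ASYMPTOTIC RESULTS

Three assumptions are in force throughout.

**A1.** $\alpha_n=n^{-a}$ with $a\in(0,1]$. The sequence $\beta_n$ is positive and non-increasing for $n\ge n_0$, and $n(\beta_n/\beta_{n+1}-1)\to b\in(0,a)$.

**A2.** For some filtration $\{\mathcal F_n\}$, $\eta_n$ is $\mathcal F_{n+1}$-measurable, $E(\eta_n|\mathcal F_n)=0$ and $E(\eta_n\eta_n^T|\mathcal F_n)\succeq\sigma^2I$. For each $\rho$, $\|\eta_n\|\le C_\rho$ whenever $\|X_n\|\vee\|Z_n\|\le\rho$. The constants $\sigma>0$ and $C_\rho$ do not depend on $n_0$.

**A3.** Each $g_j$ is convex, $\mathcal X$ is bounded, and $G(x^\circ)<0$ for some $x^\circ$.

*Remark.* A2 excludes the Markov noise allowed by Tadić *et al.* (2005). Their conditions permit an observation bias of order $\beta$, as large as the margins found below.

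The first statement is auxiliary. It shows that bounded paths are typical and that the step-sizes used below do solve (1).

**Proposition 1.** Let A1–A3 hold.

(i) There is $\rho$ such that $\mathcal P(\Lambda_\rho)\to1$ as $n_0\to\infty$.

(ii) If $f$ is convex, then $(f(X_n)-\min_{\mathcal X}f)^+$ and $G(X_n)^+$ are $O(\beta_n+\varepsilon_n+s_n)$ w.p.1 on $\Lambda$.

(iii) If $\alpha_n=n^{-3/4}$ and $\beta_n=n^{-1/4}$, then w.p.1 on $\Lambda$,
$$\min_{n\le k\le2n}\ \max_{y\in\mathcal X}\nabla f(X_k)^T(X_k-y)\le O(n^{-1/4}\log^{1/2}n).$$

### 3.1 Strongly Convex Constraints

**Theorem 1.** Let A1–A3 hold and $s_n=o(\beta_n)$. Suppose that $g_i$ is strongly convex on bounded sets.

(i) For each $\rho$ there is $c>0$ such that $\limsup_n g_i(X_n)/\beta_n\le-c$ w.p.1 on $\Lambda_\rho$.

(ii) If $G(x_0)<0$, there is $c>0$ such that
$$\lim_{n_0\to\infty}\mathcal P\big(g_i(X_n)\le-c\beta_n\text{ for all }n\ge n_0\big)=1.$$

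*Remark.* If all constraints are strongly convex, (ii) makes every $X_n$ strictly feasible with probability close to one. The condition $s_n=o(\beta_n)$ holds for the step-sizes of Proposition 1(iii). It also holds for $\alpha_n=1/n$, $\beta_n=(\log n/n)^{1/2}$, which give the error $O((\log n/n)^{1/2})$ for convex $f$.

### 3.2 The Step-Size Threshold

**B1.** $(x^*,\lambda^*)$ is a Karush-Kuhn-Tucker pair of (1), and $f,G$ are $C^3$ near $x^*$. The active set $\mathcal I$ is non-empty, and $\lambda_j^*>0$ for $j\in\mathcal I$. The matrix $A$ with rows $A_j=\nabla g_j(x^*)^T$, $j\in\mathcal I$, has full row rank. With $H=\nabla^2f(x^*)$ and $K=\sum_j\lambda_j^*\nabla^2g_j(x^*)$, the matrix $H+K$ is positive definite on $\ker A$.

**B2.** $K$ is positive definite. On $\{(X_n,Y_n,\lambda_n)\to(x^*,x^*,\lambda^*)\}$, the conditional covariance of $\hat\eta_n=(-\xi_n,W_{n,\mathcal I})$ tends to a constant matrix $\Gamma$.

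Let $\Lambda^*=\Lambda\cap\{X_n\to x^*\}$. If $f$ is convex, B1 and Proposition 1(ii) give $\Lambda^*=\Lambda$ up to a null set. Under B1 and B2, define $\Sigma$ by

$$J\Sigma+\Sigma J^T+\Gamma=0,\qquad J=\begin{bmatrix}-K&-A^T\\A&0\end{bmatrix}.$$

For $i\in\mathcal I$, let $m_i=\frac12\operatorname{tr}(\nabla^2g_i(x^*)\Sigma_{11})$, where $\Sigma_{11}$ is the leading $p\times p$ block. Let $\sigma_i^2$ be the diagonal entry of $\Gamma$ corresponding to $W_{n,i}$.

**Theorem 2.** Let A1–A3, B1 and B2 hold with $a<1$. Then $\sum_{i\in\mathcal I}\lambda_i^*m_i=\operatorname{tr}\Gamma/4$. W.p.1 on $\Lambda^*$, for each $i\in\mathcal I$:

(i) If $\beta_n/s_n\to\theta\in[0,\infty)$, then $\limsup_ng_i(X_n)/s_n=\sigma_i-\theta m_i$.

(ii) If $\beta_n/s_n\to\infty$, then $g_i(X_n)/\beta_n\to-m_i$.

(iii) If $g_i$ is affine, then $\limsup_ng_i(X_n)/s_n=\sigma_i$, whatever the behavior of $\beta_n/s_n$.

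*Remark.* With one active constraint, $m_i=\operatorname{tr}\Gamma/(4\lambda_i^*)$, regardless of its curvature. The iterates are then eventually feasible if $\theta>4\lambda_i^*\sigma_i/\operatorname{tr}\Gamma$, and infeasible infinitely often if $\theta$ is smaller. The condition $\beta_n^2/\alpha_n\to0$ implies $\theta=0$.

## 4. PROBLEMS WITH LINEAR CONSTRAINTS

Let all $g_j$ be affine and let B1 hold. Without noise, and with the slow iterate frozen at $x^*$, the fast dynamics near $(x^*,\lambda^*)$ is an undamped oscillation: $y=x^*+\dot u$ and $\lambda_{\mathcal I}=\lambda_{\mathcal I}^*+Au$, where

$$\ddot u+A^TAu=0.\tag{6}$$

For $i\in\mathcal I$, let $R_i\in(0,\infty]$ be the supremum of $-A_iu(0)$ over the solutions of (6) that satisfy, for all real $t$,

$$\lambda_j^*+A_ju(t)\ge0\quad(j\in\mathcal I\setminus\{i\}),\qquad g_j(x^*+\dot u(t))\le0\quad(j\notin\mathcal I).\tag{7}$$

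Thus $R_i$ is the largest swing of the $i$th multiplier that the other constraints allow.

**Theorem 3.** Let A1–A3 and B1 hold, with all $g_j$ affine and $s_n=o(\beta_n)$. W.p.1 on $\Lambda^*$, for each $i\in\mathcal I$:

(i) If $\lambda_i^*>R_i$, then $\limsup_ng_i(X_n)/s_n>0$.

(ii) If $\lambda_i^*<R_i$, and either $x^*$ is a vertex of $\mathcal X$ or $a>3b$, then $\limsup_ng_i(X_n)/\beta_n<0$.

*Remark.* Consider the box $-x_l\le0$, $x_l-d_l\le0$. An active constraint on coordinate $l$ has $R_i=d_l$ and $\lambda_i^*=|\partial_lf(x^*)|$. Under the conditions of the theorem, it eventually holds if the slope of $f$ is below the side length, and it fails infinitely often if the slope is above it. Merely rescaling $f$ can therefore change the answer.

*Remark.* The case $\lambda_i^*=R_i$ is not settled here. Neither is (ii) at a non-vertex point when $a\le3b$.

## 5. PROOFS

Fix $\rho$ and stop the algorithm when $\|X_n\|\vee\|Z_n\|$ first exceeds $\rho$. Martingale differences are set to zero from that time on, so they are bounded. The letters $C,c$ denote positive constants. In Sections 5.1–5.4 they are deterministic and independent of $n_0$; afterwards they may depend on the path.

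An estimate holds *typically* if both of the following are true:

- it holds for all large $n$, w.p.1 on $\Lambda_\rho$;
- it holds for all $n\ge n_0$ up to the stopping time, outside an event whose probability vanishes as $n_0\to\infty$.

Write (4) as $\Delta\lambda_k=\beta_k(G(Y_k)+W_k+P_k)$. The projection term $P_k\ge0$ is bounded, and $P_k^T\lambda_{k+1}=0$.

### 5.1 Weighted Averages

Let

$$\pi_n=\prod_{k=n_0}^{n-1}(1-\alpha_k),\qquad\omega_{n,k}=\frac{\alpha_k\pi_n}{\pi_{k+1}},\qquad\langle u\rangle_n=\sum_{k=n_0}^{n-1}\omega_{n,k}u_k.$$

Then $X_n=\pi_nx_0+\langle Y\rangle_n$, and the weights sum to $1-\pi_n$. They are non-decreasing in $k$ because $(k+1)^a-k^a\le1$, so $\omega_{n,k}\le\alpha_{n-1}$. In particular, changing finitely many terms changes an average by $O(\pi_n)=O(\alpha_n)$.

A positive sequence $r$ is called *regular* if $n(r_n/r_{n+1}-1)$ has a finite limit, which must be below $1$ when $a=1$. The sequences $\beta$, $\beta^{1/2}$, $\varepsilon$ and $s$ are regular.

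**Lemma 1.**

(i) If $r$ is regular, then $\pi_nr_{n_0}+\langle r\rangle_n\le Cr_n$. If also $a<1$, then $\langle r\rangle_n\sim r_n$.

(ii) If $|\Psi_k|\le r_k$ and $\varepsilon r$ is regular, then $|\langle\Delta\Psi/\beta\rangle_n|\le C\varepsilon_nr_n$.

(iii) Let $\zeta_k$ be martingale differences with $|\zeta_k|\le1$, and let $c_k$ be deterministic. Typically $|\langle\zeta\rangle_n|\le C_0s_n$, with an absolute constant $C_0$, and
$$\Big|\sum_{k=m}^{n-1}c_k\zeta_k\Big|\le3\Big(\log n\sum_{k=m}^{n-1}c_k^2\Big)^{1/2},\qquad n_0\le m<n.\tag{8}$$

(iv) W.p.1 on $\Lambda_\rho$, $\limsup_n\langle-W_i\rangle_n/s_n>0$. If $a<1$, this upper limit equals $\sigma_i$ wherever $E(W_{n,i}^2|\mathcal F_n)\to\sigma_i^2$.

*Proof.* (i) For large $k$, $r_{k+1}\ge(1-\vartheta\alpha_k)r_k$ with some $\vartheta<1$. If $a<1$, then $r_{k+1}/r_k=1+o(\alpha_k)$. Both claims follow by induction from $\langle r\rangle_{k+1}=(1-\alpha_k)\langle r\rangle_k+\alpha_kr_k$, as in Chung (1954).

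(ii) The sequence $T_k=\langle\Delta\Psi/\beta\rangle_k-\varepsilon_k\Psi_k$ satisfies
$$T_{k+1}=(1-\alpha_k)T_k-\alpha_k\varepsilon_k\Psi_k-(\Delta\varepsilon_k)\Psi_{k+1}.$$
Since $|\Delta\varepsilon_k|\le C\alpha_k\varepsilon_k$, part (i) applies.

(iii) The process $\langle\zeta\rangle_n/\pi_n$ is a martingale, and the squared bounds on its increments sum to at most $\alpha_{n-1}/\pi_n^2$. On the block $l\le t_n<l+1$, $\pi_n$ varies by a bounded factor. For large $C_0$, the maximal Azuma-Hoeffding inequality bounds the probability of failure on this block by $2l^{-2}$. The same inequality shows that (8) fails at time $n$ with probability at most $2n^{-3}$. Both bounds are summable.

(iv) We use the following theorem of Stout (1970). Suppose that a martingale $M_n$ has predictable variation $V_n\to\infty$, and that its increments have predictable bounds of order $o((V_n/\log\log V_n)^{1/2})$. Then $\limsup M_n/(2V_n\log\log V_n)^{1/2}=1$ w.p.1.

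Apply it to $M_n=\langle-W_i\rangle_n/\pi_n$, replacing $W_{k,i}$ by independent signs after the stopping time. The sum $\sum_k\omega_{n,k}^2$ is asymptotic to $\alpha_n/2$ if $a<1$, and to $\alpha_n$ if $a=1$. Hence $V_n\asymp\alpha_n/\pi_n^2$ and $\log\log V_n\sim\log t_n$, and the increment condition holds. In the second claim, $V_n\sim\sigma_i^2\alpha_n/(2\pi_n^2)$. ∎

Two consequences are used repeatedly. First, if $\Psi$ is bounded and $\zeta_k$ are bounded martingale differences, then

$$\Delta\Psi_k\le\beta_k(u_k+\zeta_k)\ \text{ for all }k\quad\Longrightarrow\quad\langle u\rangle_n\ge-C(\varepsilon_n+s_n)\ \text{ typically}.\tag{9}$$

Second, let $D_k=Y_k-X_k$ and $v_n=\langle\|D\|^2\rangle_n$. Let $\kappa_j\ge0$ be a modulus of strong convexity of $g_j$ on the ball of radius $\rho$. Since $\alpha_k\le1/2$,
$$g_j(X_{k+1})\le(1-\alpha_k)g_j(X_k)+\alpha_k\big(g_j(Y_k)-\kappa_j\|D_k\|^2/4\big).$$
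Therefore

$$g_j(X_n)\le\pi_ng_j(x_0)+\langle\Delta\lambda_j/\beta-W_j\rangle_n-\langle P_j\rangle_n-\kappa_jv_n/4,\tag{10}$$

with equality for affine $g_j$. The second term on the right is typically at most $C(\varepsilon_n+s_n)$ in absolute value. Theorem 1 will follow from a lower bound on $v_n$, and Theorem 3(ii) from a lower bound on $\langle P_i\rangle_n$.

### 5.2 The Fast Dynamics

For fixed $x$, consider the system for $z=(y,\lambda)$

$$\dot y=-\nabla f(x)-\nabla G(y)\lambda,\qquad\dot\lambda=G(y)+P,\qquad\lambda,P\ge0,\quad\lambda^TP=0.\tag{11}$$

Its equilibria are the primal-dual solutions of $\min_{y\in\mathcal X}\nabla f(x)^Ty$. They exist by A3.

Interpolate $Z_n$ linearly at the times $\tau_n=\sum_{k=n_0}^{n-1}\beta_k$. The interpolation is uniformly Lipschitz. On an interval of bounded length ending at $\tau_n$, $X$ moves by $O(\varepsilon_n)$, and (8) bounds the accumulated noise by $O((\beta_n\log n)^{1/2})$. Shift $\tau_n$ to $0$ and let $n\to\infty$ along a subsequence with $X_n\to x$. By the Arzelà-Ascoli theorem and weak compactness of the bounded terms $P_k$, a further subsequence converges to a solution of (11). This is the usual argument of Kushner and Yin (1997).

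In particular, w.p.1 on $\Lambda^*$, every limit point of $Z_n$ equals $z(0)$ for a bounded solution on $(-\infty,0]$ with $x=x^*$.

Let $B_j(y',y)=g_j(y')-g_j(y)-\nabla g_j(y)^T(y'-y)\ge0$.

**Lemma 2.** The distance between two solutions of (11) is non-increasing. If $z$ is a bounded solution on $(-\infty,0]$ and $z'=(y',\lambda')$ is an equilibrium, then for all $j$ and almost all $t$,

$$\lambda_jB_j(y',y)=\lambda_j'B_j(y,y')=\lambda_j'P_j=\lambda_jg_j(y')=0.\tag{12}$$

For $x$ in a compact set $Q$, all such solutions satisfy $\|z(t)\|\le\rho_0$, where $\rho_0$ depends only on $Q$ and the problem.

*Proof.* For any two solutions,
$$\tfrac12\tfrac d{dt}\|z-z'\|^2=-\sum_j\big[\lambda_jB_j(y',y)+\lambda_j'B_j(y,y')+\lambda_j'P_j+\lambda_jP_j'\big]\le0.$$
The next step is the recurrence argument for contraction semigroups (Dafermos and Slemrod, 1973). Choose $T_l\to-\infty$ such that $z(T_l)$ converges and $h_l=T_l-T_{l+1}\to\infty$. Then
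$$\|z(t)-z(t-h_l)\|\le\|z(T_l)-z(T_{l+1})\|\to0.$$
So the monotone function $\|z(t)-z'\|$ equals its limit at $-\infty$ and is constant. Since $P'=-G(y')$ at an equilibrium, (12) follows.

In the rest of this proof, constants depend only on $Q$ and the problem. By A3, for each $d\in R^p$ the problem $\min_{\mathcal X}d^Ty$ has a multiplier $\mu_d\ge0$ with $\|\mu_d\|\le C\|d\|$. It satisfies $d^Ty+\mu_d^TG(y)\ge-C\|d\|$ for all $y$. In particular, there is an equilibrium with $\|z'\|\le C$. Since $\dot\lambda\ge G(y)$,

$$-d^Ty\le\mu_d^T\dot\lambda+C\|d\|.\tag{13}$$

Convexity gives
$$\tfrac12\tfrac d{dt}\big(\|y-x^\circ\|^2+\|\lambda\|^2\big)\le-\nabla f(x)^T(y-x^\circ)+\lambda^TG(x^\circ).$$
Insert (13) with $d=\nabla f(x)$ and average over long intervals. The derivative terms disappear because $z$ is bounded. Hence $\int_T^{T+1}\|\lambda\|\,dt\le C$ for some $T\le-1$.

If $\lambda_j>0$, then (12) shows that $y'$ minimizes $B_j(\cdot,y)$, so $\nabla g_j(y)=\nabla g_j(y')$. Thus $\|\dot y\|\le C(1+\|\lambda\|)$, and $y$ varies by at most $C$ on $[T,T+1]$. If $y(T)\ne0$, take $d=-y(T)/\|y(T)\|$ in (13). Then $\mu_d^T\dot\lambda\ge\|y(T)\|-C$ on that interval, and integrating twice gives $\|y(T)\|\le C$. So $\|z\|\le C$ at some time. Since $\|z-z'\|$ is constant, such a bound holds at all times. ∎

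### 5.3 Proof of Proposition 1

(i) The set $Q=\{x:g_j(x)\le g_j(x_0)^++1\text{ for all }j\}$ is compact by A3. Take $\rho>\|x_0\|+\|z_0\|+2\rho_0$. Since $X_n$ is a convex combination of $x_0$ and earlier targets, stopping can only be caused by $\|Z_n\|>\rho$. Outside an event of vanishing probability, (8) holds and, by (10), $X_n\in Q$ up to the stopping time.

Suppose that such paths were stopped for arbitrarily large $n_0$. Shifting the stopping time to $0$ and passing to the limit gives a solution of (11) with $x\in Q$ and $\|z(0)\|=\rho$. If it is defined on $(-\infty,0]$, Lemma 2 gives $\rho\le\rho_0$. Otherwise it starts from $z_0$ at a finite time, and comparison with an equilibrium gives $\rho\le\|z_0\|+2\rho_0$. Both are contradictions.

(ii) This part combines the standard primal-dual regret estimate with the averaging argument of Cutkosky (2019). For $y\in\mathcal X$, let $\Psi_k=\frac12\|Z_k-(y,0)\|^2$. Convexity of the constraints gives

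$$\nabla f(X_k)^T(Y_k-y)\le-\Delta\Psi_k/\beta_k+(Z_k-(y,0))^T\eta_k+C\beta_k.\tag{14}$$

For convex $f$,
$$f(X_{k+1})-f(y)\le(1-\alpha_k)(f(X_k)-f(y))+\alpha_k\nabla f(X_k)^T(Y_k-y)+C\alpha_k^2.$$
Take $y$ to be a minimizer and apply (14) and Lemma 1. The bound on $G(X_n)^+$ follows from (10).

(iii) For $1\le m\le n$, let $\bar Y=m^{-1}\sum_{k=n}^{n+m-1}Y_k$. Sum (14) and the inequality $G(Y_k)\le\Delta\lambda_k/\beta_k-W_k$ over this block, using summation by parts and (8). For any step-sizes satisfying A1, all large $n$, all $y\in\mathcal X$ and all $j$, this yields

$$\max\{\nabla f(X_n)^T(\bar Y-y),\,g_j(\bar Y)\}\le C\Big(m\alpha_n+\frac1{m\beta_n}+\beta_n+\sqrt{\frac{\log n}m}\Big).\tag{15}$$

The bound is uniform in $y$ because the noise term in (14) is affine in $y$. Also,

$$X_{n+m}=X_n+m\alpha_n\big(\bar Y-X_n+O(m\alpha_n)\big).\tag{16}$$

Now use the step-sizes in (iii) and cover $[n,2n]$ by blocks of length $m=\lceil\sqrt n\rceil$. On the block starting at $k$, $f$ decreases by at least
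$$m\alpha_k\Big(\max_{y\in\mathcal X}\nabla f(X_k)^T(X_k-y)-Cn^{-1/4}\log^{1/2}n\Big).$$
The factors $m\alpha_k$ sum to at least $cn^{1/4}$, and $f(X_k)$ is bounded. ∎

### 5.4 Proof of Theorem 1

Here $\varepsilon_n=o(s_n)$ and $s_n=o(\beta_n)$, so the error in (9) is $o(\beta_n)$. Let
$$F_k=\nabla f(X_k)+\nabla G(Y_k)\lambda_k,\qquad r_n=v_n^{1/2}+\beta_n^{1/2}.$$
Steps 1 and 2 show that the drift $F$ is at most $Cr_n$ on average. Step 3 shows that such a drift cannot hold the noisy target within $o(\beta_n^{1/2})$ of $X$. All estimates hold typically; in their version for all $n\ge n_0$ we assume $G(x_0)<0$.

*Step 1: the multipliers.* Define $\tilde\lambda_{n_0}=\lambda_{n_0}$ and $\Delta\tilde\lambda_k=\beta_ke_k$, where $e_k=\lambda_k-\tilde\lambda_k$. Then $\tilde\lambda_k$ is bounded and non-negative. The projection in (4) therefore does not affect the positive part of $e$:
$$e_{k+1}^+=\big(e_k+\beta_k(G(Y_k)+W_k-e_k)\big)^+.$$
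The function $\|e^+\|^2$ has the Lipschitz gradient $2e^+$, so
$$\Delta\|e_k^+\|^2\le\beta_k\big(\|G(Y_k)^+\|^2-\|e_k^+\|^2+2W_k^Te_k^++C\beta_k\big).$$
By (10), $\|G(Y_k)^+\|\le C\|D_k\|+\|G(X_k)^+\|\le C(\|D_k\|+s_k)$. Hence (9) gives $\langle\|e^+\|^2\rangle_n\le Cr_n^2$. Lemma 1(ii) gives $\|\langle e\rangle_n\|\le C\varepsilon_n$. Since $|e_j|=2e_j^+-e_j$, the Cauchy-Schwarz inequality yields

$$\langle\|e\|\rangle_n\le Cr_n.\tag{17}$$

*Step 2: the drift.* Put $S_k=D_k+\nabla f(X_k)+\nabla G(X_k)\tilde\lambda_k$. Then $\|F_k-S_k\|\le C(\|D_k\|+\|e_k\|)$, and
$$\Delta S_k=-\beta_k(S_k+\xi_k+u_k),\qquad\|u_k\|\le C(\|D_k\|+\|e_k\|+\varepsilon_k).$$
Let $\Psi_k=(\beta_k+\|S_k\|^2)^{1/2}$. As a function of $S_k$, it has gradient norm at most $1$ and Hessian norm at most $\beta_k^{-1/2}$. Moreover, $\beta_{k+1}\le\beta_k$ and $\|S_k\|^2/\Psi_k\ge\|S_k\|-\beta_k^{1/2}$. Therefore
$$\Delta\Psi_k\le\beta_k\big(-\|S_k\|+\|u_k\|+C\beta_k^{1/2}-S_k^T\xi_k/\Psi_k\big).$$
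By (9) and (17), $\langle\|S\|\rangle_n\le Cr_n$. Consequently, for some constant $C_1$,

$$\langle\|F\|\rangle_n\le C_1r_n.\tag{18}$$

*Step 3: the spread.* The function $\varphi(t)=(h^2+t^2)^{1/2}$ satisfies $|\varphi'|\le1$, $\varphi''>0$, $\varphi''(0)=h^{-1}$ and $|\varphi'''|\le h^{-2}$. Hence $\varphi''(t)\ge h^{-1}-|t|h^{-2}$.

Let $h_k=\delta\beta_k^{1/2}$ and $\Phi_k=(h_k^2+D_{k,1}^2)^{1/2}$, where $D_{k,1}$ is the first coordinate of $D_k$. We have $\Delta D_k=-\beta_k(F_k+\xi_k+\varepsilon_kD_k)$ and $|\Delta h_k|\le C\delta\alpha_k$. Taylor's formula and A2 give
$$\frac{E(\Delta\Phi_k|\mathcal F_k)}{\beta_k}\ge\frac{\sigma^2}2\Big(\frac{\beta_k^{1/2}}\delta-\frac{\|D_k\|}{\delta^2}\Big)-\|F_k\|-C(\delta)\beta_k.$$
Since $\Delta\Phi_k/\beta_k$ is bounded, (9) applies to $-\Phi$. Together with (18), it gives
$$\frac{\sigma^2}{2\delta}(1-\pi_n)\beta_n^{1/2}\le\Big(\frac{\sigma^2}{2\delta^2}+C_1\Big)v_n^{1/2}+C_1\beta_n^{1/2}+C(\delta)\beta_n.$$
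Choose $\delta$ so that $\sigma^2/(4\delta)=C_1+2$. Then $v_n\ge c\beta_n$ whenever $\pi_n\le1/2$ and $\beta_n$ is small enough. Part (i) follows from (10).

For (ii), take $\rho$ from Proposition 1(i). If $\pi_n\le1/2$, then (10) gives $g_i(X_n)\le-c\beta_n+Cs_n$. If $\pi_n>1/2$, it gives $g_i(X_n)\le g_i(x_0)/2+Cs_n$. For large $n_0$, both bounds are at most $-c\beta_n/2$. ∎

### 5.5 Proof of Theorem 2

We have $J+J^T=\operatorname{diag}(-2K,0)$. An eigenvector $(y,\mu)$ of $J$ whose eigenvalue has non-negative real part must therefore have $y=0$. Then $A^T\mu=0$, so $\mu=0$. Thus $J$ is Hurwitz and $\Sigma$ is well defined. Taking the trace of its equation gives $2\operatorname{tr}(K\Sigma_{11})=\operatorname{tr}\Gamma$, which is the first claim.

*Step 1: linearization.* Apply (12) with the equilibrium $(x^*,\lambda^*)$. Since $K$ is positive definite, $y\equiv x^*$. Also $\lambda_j\equiv0$ for $j\notin\mathcal I$, and the rank condition then gives $\lambda\equiv\lambda^*$. Hence $Z_n\to(x^*,\lambda^*)$, and $P_{k,\mathcal I}=0$ for large $k$.

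Let $\ell_n=(\beta_n\log n)^{1/2}$. For $j\notin\mathcal I$, large $n$ and $n/2\le m<n$, (8) gives
$$\sum_{k=m}^{n-1}\beta_k(g_j(Y_k)+W_{k,j})\le\beta_n\big(-c(n-m)+C\sqrt{(n-m)\log n}\big).$$
Since $n\beta_n\to\infty$, $\lambda_{m,j}$ vanishes for some $m\in[n/2,n]$. Starting from its last zero gives $\lambda_{n,j}=O(\ell_n^2)$.

Put $\hat x=X-x^*$, $\hat z=(Y-x^*,\lambda_{\mathcal I}-\lambda_{\mathcal I}^*)$ and $L=[I\ \ 0]$. For large $k$,

$$\Delta\hat z_k=\beta_k\big(J\hat z_k-L^TH\hat x_k+\hat\eta_k+O(\|\hat x_k\|^2+\|\hat z_k\|^2+\ell_k^2)\big).\tag{19}$$

*Step 2: rates.* We use the usual decoupling of the two time-scales (cf. Mokkadem and Pelletier, 2006). Let $w=\hat z-J^{-1}L^TH\hat x$ and $M=LJ^{-1}L^TH-I$. Then
$$\Delta\hat x_k=\alpha_k(M\hat x_k+Lw_k),\qquad\Delta w_k=\beta_k(Jw_k+\hat\eta_k+r_k),$$
$$\|r_k\|\le C(\|\hat x_k\|+\|w_k\|)(\|\hat x_k\|+\|w_k\|+\varepsilon_k)+C\ell_k^2.$$
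If $(M+I)v=\nu v$ with $v\ne0$ and $\nu\ne0$, then $Av=0$ and $\nu=-\bar v^THv/\bar v^TKv$. This number is real and below $1$ by B1, so $M$ is Hurwitz.

Consider a recursion $\Delta u_k=\gamma_k(Uu_k+\zeta_k+e_k)$ for $k\ge N$. Here $U$ is Hurwitz, $\gamma$ is $\alpha$ or $\beta$, and $\zeta_k$ are bounded martingale differences. If $N$ is large and $\varrho_k\ge(\gamma_k\log k)^{1/2}$ is regular, then

$$\|u_n\|\le\varrho_n\Big(C_N+C\max_{N\le k<n}\|e_k\|/\varrho_k\Big),\tag{20}$$

with $C$ independent of $N$. Indeed, $\|I+\gamma_kU\|\le1-c\gamma_k$ in a suitable norm. The response to $\zeta$ is $O((\gamma_n\log n)^{1/2})$ by the Azuma-Hoeffding inequality and the Borel-Cantelli lemma. The remainder is bounded by induction, since $\varrho_{k+1}/\varrho_k=1+o(\gamma_k)$.

Apply (20) with $\varrho=\ell$, first to $w$ and then to $\hat x$. The quantity $S_n=\max_{N\le k\le n}(\|\hat x_k\|+\|w_k\|)/\ell_k$ satisfies $S_n\le C_N+\delta_NS_n$, where $\delta_N\to0$. Hence $\hat x_n$, $w_n$ and $\hat z_n$ are $O(\ell_n)$.

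Next, $u_k=\hat x_k-\varepsilon_kLJ^{-1}w_k$ satisfies
$$\Delta u_k=\alpha_k\big(Mu_k-LJ^{-1}\hat\eta_k+O(\ell_k^2+\varepsilon_k\ell_k)\big).$$
Another application of (20) gives $\hat x_n=O(\ell_nn^{-\delta})$ for some $\delta>0$.

*Step 3: second moments.* By (19) and these rates,
$$\Delta(\hat z_k\hat z_k^T)/\beta_k=J\hat z_k\hat z_k^T+\hat z_k\hat z_k^TJ^T+\beta_k\Gamma+\zeta_k+o(\beta_k),$$
where $\zeta_k$ are martingale differences with the predictable bound $C(\|\hat z_k\|+\beta_k)\to0$. Apply Lemma 1(iii) to the terms for which this bound is below $1/l$, for each integer $l$. This shows that $\langle\zeta\rangle_n=o(s_n)$. The average of the left side is $O(\varepsilon_n\ell_n^2)=o(\beta_n)$. Solving the Lyapunov equation gives
$$\langle\hat z\hat z^T\rangle_n=\beta_n\Sigma+o(\beta_n+s_n).$$

*Step 4: the constraint values.* Since $\|\hat x_n\|^2=o(\beta_n)$, we have $g_i(X_n)=\langle A_i(Y-x^*)\rangle_n+o(\beta_n)$. For large $k$,
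$$A_i(Y_k-x^*)=\frac{\Delta\lambda_{k,i}}{\beta_k}-W_{k,i}-\tfrac12(Y_k-x^*)^T\nabla^2g_i(x^*)(Y_k-x^*)+O(\ell_k^3).$$
Lemma 1(ii) gives $\langle\Delta\lambda_i/\beta\rangle_n=O(\varepsilon_n\ell_n)=o(s_n)$. Therefore
$$g_i(X_n)=-m_i\beta_n-\langle W_i\rangle_n+o(\beta_n+s_n).$$
Parts (i) and (ii) follow from Lemma 1(iii) and (iv). For affine $g_i$, equality in (10) gives $g_i(X_n)=-\langle W_i\rangle_n+o(s_n)$, which proves (iii). ∎

### 5.6 Proof of Theorem 3

Let $\Pi$ be the orthogonal projector onto $\ker A$, and let $\mu(x)=-(AA^T)^{-1}A\nabla f(x)$. Then $\nabla f(x)=\Pi\nabla f(x)-A^T\mu(x)$, with $\Pi\nabla f(x^*)=0$ and $\mu(x^*)=\lambda_{\mathcal I}^*$.

**Lemma 3.** In the setting of Theorem 3, if $x^*$ is a vertex or $a>3b$, then $\Pi\nabla f(X_n)=O(\beta_n)$ w.p.1 on $\Lambda^*$.

*Proof.* At a vertex $\Pi=0$, so let $a>3b$. Use consecutive blocks $[n,n')$ of length $m=\lceil\beta_n^{-2}\log n\rceil$, and put $\gamma=m\alpha_n$. For large $n$, $\gamma\le\beta_n$ and $\beta_{n'}\ge(1-\gamma/2)\beta_n$, and the right side of (15) is $O(\beta_n)$. Moving $\bar Y$ by $O(\beta_n)$ towards $x^\circ$ gives $\hat Y\in\mathcal X$ with
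$$X_{n'}=X_n+\gamma(\hat Y-X_n)+O(\gamma\beta_n).$$

Put $d=\Pi\nabla f(X_n)$ and $v=-A(\hat Y-x^*)\ge0$. For each $y$ in the face $\{y\in\mathcal X:A(y-x^*)=0\}$, (15) gives
$$d^T(\hat Y-y)+\mu(X_n)^Tv\le C\beta_n.$$
The distance to a non-empty polyhedron is at most a constant times the residual of its defining system (Hoffman, 1952). So the face contains a point within $C\|v\|$ of $\hat Y$. Since $d\to0$ and $\mu(X_n)\to\lambda_{\mathcal I}^*>0$, this choice of $y$ gives $\|v\|\le C\beta_n$. By induction over the blocks, $A(X_n-x^*)=O(\beta_n)$.

For a fixed small $\delta>0$ and $d\ne0$, the face also contains $x^*-\delta d/\|d\|$. Hence $d^T(\hat Y-x^*)\le-\delta\|d\|+C\beta_n$.

Let $\phi(x)=f(x^*+\Pi(x-x^*))-f(x^*)$. By B1, near $x^*$ it is convex and $\phi\asymp\|\nabla\phi\|^2\asymp\|\Pi(x-x^*)\|^2$. Since $\nabla\phi(X_n)=d+O(\beta_n)$,
$$\phi(X_{n'})\le\phi(X_n)-\gamma\big(c\,\phi(X_n)^{1/2}-C\beta_n\big).$$
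If $c\,\phi(X_n)^{1/2}\ge2C\beta_n$ and $n$ is large, then $\phi(X_{n'})\le(1-\gamma)\phi(X_n)$, because $\phi(X_n)\to0$. In that case $\phi(X_n)/\beta_n^2$ does not increase. Otherwise its next value is bounded by a constant. Thus $X_n-x^*=O(\beta_n)$ at the block ends, and $X$ moves by $O(\beta_n)$ within a block. ∎

*Proof of (i).* Consider a bounded solution of (11) on $(-\infty,0]$ with $x=x^*$. By (12), $P_{\mathcal I}=0$, and $\lambda_j=0$ for $j\notin\mathcal I$. The latter forces $g_j(y)\le0$ for those $j$. Since $A$ has full row rank, $y=x^*+\dot u$ and $\lambda_{\mathcal I}=\lambda_{\mathcal I}^*+Au$ for a solution $u$ of (6). It satisfies (7) for $t\le0$, and hence for all $t$, because $\dot u$ and $Au$ are almost periodic.

Therefore $\liminf_n\lambda_{n,i}\ge\lambda_i^*-R_i>0$, and $P_{k,i}=0$ for large $k$. Equality in (10) gives $g_i(X_n)=-\langle W_i\rangle_n+o(s_n)$. Lemma 1(iv) completes the proof.

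*Proof of (ii).* By (10), it suffices to show that $\langle P_i\rangle_n\ge c\beta_n$ for large $n$. We compare $Z_k$ with an oscillation that is obstructed only by the condition $\lambda_i\ge0$. The test function is modeled on the barrier of Hopf (1952).

Choose a solution of (6), (7) with $-A_iu(0)>\lambda_i^*$, and multiply it by a factor slightly below one. Then (7) still holds and, for some $\delta>0$,
$$\lambda_i^*+A_iu(0)\le-2\delta,\qquad\lambda_j^*+A_ju(t)\ge\delta\quad(j\in\mathcal I\setminus\{i\},\ t\in R).$$
Define
$$y_k^0=x^*+\dot u(\tau_k),\qquad\lambda_{k,\mathcal I}^0=\mu(X_k)+Au(\tau_k),\qquad\lambda_{k,j}^0=0\quad(j\notin\mathcal I),$$
and let $d_k=Z_k-(y_k^0,\lambda_k^0)$. This sequence is bounded and adapted. Lemma 3 and $\alpha_k=O(\beta_k^2)$ give
$$\Delta y_k^0=-\beta_k(\nabla f(X_k)+\nabla G\,\lambda_k^0)+O(\beta_k^2),\qquad\Delta\lambda_{k,\mathcal I}^0=\beta_kG_{\mathcal I}(y_k^0)+O(\beta_k^2).$$

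Before the projection, the drift of $d_k$ is a skew-symmetric matrix applied to $d_k$, plus the entries $g_j(y_k^0)$ in the inactive multiplier coordinates, plus $O(\beta_k)$. The inner product of those entries with $d_k$ is $\sum_{j\notin\mathcal I}\lambda_{k,j}g_j(y_k^0)\le0$. For large $k$ we have $\lambda_{k+1,j}^0\ge0$ for all $j\ne i$, so projecting these coordinates cannot increase $\|d_{k+1}\|$. Hence, for large $k$,

$$\tfrac12\Delta\|d_k\|^2\le\beta_kd_k^T\eta_k+C_2\beta_k(P_{k,i}+\beta_k).\tag{21}$$

The function $[(\lambda_i^*+\delta+A_iu(t))^-]^2$ is almost periodic, non-negative and not identically zero, so it has positive mean. By uniform approximation, it dominates a trigonometric polynomial $\chi$ with mean $\bar\chi>0$. Since $\lambda_{k,i}\ge0$ and $\mu(X_k)\to\lambda_{\mathcal I}^*$, we have $\|d_k\|^2\ge\chi(\tau_k)$ for large $k$.

Let $\Theta$ be a bounded primitive of $\chi-\bar\chi$. For a positive integer $N$, set
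$$\Psi_k=\exp\big(-\tfrac12N\|d_k\|^2-\tfrac12N^2\sigma^2\beta_k\Theta(\tau_k)\big).$$
This sequence is bounded and bounded away from zero. Also,
$$\Delta(\beta_k\Theta(\tau_k))=\beta_k^2(\chi(\tau_k)-\bar\chi)+o(\beta_k^2).$$
Insert (21), use $e^{-t-t'}\ge e^{-t}(1-t')$ with $t=N\beta_kd_k^T\eta_k$, and expand $e^{-t}$ to second order. Since $E((d_k^T\eta_k)^2|\mathcal F_k)\ge\sigma^2\|d_k\|^2$, we obtain
$$\frac{\Delta\Psi_k}{\beta_k}\ge\zeta_k+\Psi_k\Big[\tfrac12N^2\sigma^2\beta_k\big(\|d_k\|^2-\chi(\tau_k)+\bar\chi\big)-2C_2N(P_{k,i}+\beta_k)-o(\beta_k)\Big],$$
where $\zeta_k$ are bounded martingale differences.

Lemma 1(iii) holds w.p.1 for all integers $N$ simultaneously, and $C_2$ does not depend on $N$. We may therefore choose $N$ on each path so that $N\sigma^2\bar\chi>4C_2$. Then, for large $k$,
$$\Delta\Psi_k/\beta_k\ge\zeta_k+c\beta_k-CP_{k,i}.$$
Averaging as in (9) gives $\langle P_i\rangle_n\ge c\beta_n-Cs_n$ for large $n$. Since $s_n=o(\beta_n)$, the claim follows. ∎
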